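# Random Maximal Classes and the Vapnik-Chervonenkis Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floyd and Warmuth generate a maximal concept class of VC dimension $d$ on $m$ points by examining all $2^m$ concepts in random order, keeping each one that does not raise the dimension above $d$. We ask how many concepts are kept, and answer this question for domains of size linear in $d$. There is a sharp threshold at $m=\gamma^*d$, where $\gamma^*=1.2938\ldots$. Below the threshold the class contains almost all $2^m$ concepts. Above the threshold, with high probability, it contains only $2^{d+o(d)}$ concepts, which is the least exponent possible for any class of VC dimension $d$. Thus enlarging the domain can shrink the class by an exponential factor.

We also prove what the experiments of Floyd and Warmuth suggested: the probability that the class is maximum tends to zero as $m$ grows, uniformly for $2\le d\le m-2$.

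**Keywords:** Maximal classes, Vapnik-Chervonenkis dimension, random greedy algorithms, phase transition

## 1. Introduction

This paper studies the size of a randomly-generated maximal class. A concept class is *maximal* if no concept can be added without increasing its VC dimension. It is *maximum* if it attains Sauer's bound $\Phi_d(m)=\sum_{i\le d}\binom mi$.

Floyd and Warmuth (1995) gave a sample compression scheme of size $d$ for maximum classes. To see how typical such classes are, they generated maximal classes at random, with $d\le3$ and $m\le10$, and recorded how often the result was maximum. Their experiment leaves open how far from maximum the result is. Every rejection is forced, so one might expect the procedure to come reasonably close to Sauer's bound.

We show that it does so up to $m\approx1.2938\,d$, and then collapses. At $m=1.25d$ the procedure keeps almost every concept. At $m=1.3d$, and equally at $m=1000d$, it keeps only $2^{d+o(d)}$. Sauer's bound gives no warning of this, since for $m=1.3d$ a maximum class still contains almost every concept.

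The closest earlier result is due to Frankl, Kiselev, Kupavskii, and Patkós (2020). For $d\ge2$ and $m\ge2d+2$ they construct maximal classes with at most $4^{d+1}$ concepts. For linear $m$, our theorem lowers the base from 4 to the optimal 2, reaches the optimal ratio $m/d$, and shows that the random procedure finds such classes unaided. Ycart and Ratsaby (2008) study the VC dimension of classes drawn without any constraint. We know of no previous determination of the size of the constrained class. Work on other random greedy algorithms is discussed in the last section.

The difficulty in the proof is feedback. Each new concept is drawn from those still available, so any bias among them affects which concepts are excluded next. A direct estimate lets this bias grow by a factor $2^{\Theta(d)}$, which is too much. We show that the feedback passes through an operator that nearly annihilates functions of mean zero.

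Section 2 states the main theorem, and Section 3 shows that the class is rarely maximum. Sections 4 and 5 follow the procedure and derive an equation for the bias. Section 6 bounds the feedback operator, and Section 7 completes the proof. Estimates that involve only independent concepts are proved in the appendix.

**Definition.** The domain $X$ has $m>d$ points, and $\Omega=\{0,1\}^X$ is the set of all concepts. A class *shatters* a set if it realizes every labeling of that set, and its *VC dimension* is the largest size of a shattered set. Throughout,
$$k=d+1,\qquad N=2^k,\qquad M=\binom mk .$$
An event holds *with high probability* (whp) if its probability tends to one.

## 2. Randomly-generated maximal classes

In this section we put the procedure in continuous time and state the main result.

**Definition.** A $k$-set $T\subseteq X$ partitions $\Omega$ into $N$ *cells*, one for each labeling of $T$. Let $C$ have VC dimension at most $d$. A cell is *empty* if it contains no member of $C$, and *forbidden* if it is the only empty cell of its $k$-set. A concept is *available* if it lies in no forbidden cell.

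The class $C\cup\{c\}$ has VC dimension at most $d$ exactly when $c$ is available. In particular, members of $C$ are available.

**The Continuous Procedure (for generating a maximal class).**

- Start with the empty class.
- At the times of a Poisson process of rate $N$, draw a concept uniformly from the set $A_s$ of concepts available at the current time $s$, and add it to the class. Drawing a member again has no effect.

Each new member is uniform among the concepts that can still be added. The final class $C_{m,d}$ therefore has the distribution defined by Floyd and Warmuth. It is contained in every $A_s$. Until a cell is forbidden, the procedure agrees with the *free process*, which draws uniformly from $\Omega$.

THEOREM 1 *Every maximal class of VC dimension $d$ on $m$ points has at least $N-1$ concepts, and at least $2^m(1-M/N)$ concepts.*

**Proof:** The complement of the class is the union of the forbidden cells. There is at least one such cell, and there are at most $M$. ■

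Our main theorem says that soon after the second bound becomes vacuous, the first gives the correct exponent.

THEOREM 2 *Fix $a>0$ and $\gamma>1$. If $d\to\infty$ with $m\le\gamma k$ and $M\ge N^{1+a}$, then whp $|C_{m,d}|=2^{d+o(d)}$.*

COROLLARY 1 *Let $\gamma^*=1.2938\ldots$ solve $\gamma^\gamma/(\gamma-1)^{\gamma-1}=2$, and let $d\to\infty$ with $m/d\to\gamma<\infty$. If $\gamma<\gamma^*$, then $|C_{m,d}|=(1-o(1))2^m$. If $\gamma>\gamma^*$, then whp $|C_{m,d}|=2^{d+o(d)}$.*

**Proof:** By Stirling's formula, $M^{1/k}\to\gamma^\gamma/(\gamma-1)^{\gamma-1}$, which increases with $\gamma$. Apply Theorems 1 and 2. ■

## 3. Randomly-generated classes are rarely maximum

This section treats all domain sizes, and is independent of the proof of Theorem 2. We use the following bound on the dual VC dimension.

THEOREM 3 *(Chase et al., 2024) In a maximum class of VC dimension $d$ there are no concepts $c_1,\dots,c_{2d+2}$ for which the vectors $(c_1(x),\dots,c_{2d+2}(x))$, $x\in X$, take all $2^{2d+2}$ values.*

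THEOREM 4 *As $m\to\infty$, the probability that $C_{m,d}$ is maximum tends to zero, uniformly for $2\le d\le m-2$.*

**Proof:** First let $m\ge5^k$. Since $2k\le N-1$, the first $2k$ draws are independent and uniform. They miss one of the $4^k$ vectors with probability at most $4^k\exp(-m/4^k)\le m\exp(-m^{1/8})$. Now apply Theorem 3.

Next let $m<5^k$, so that $k\to\infty$. Run the free process until each cell is empty with probability $N^{-4/5}$. By the Chernoff bound and $M\le5^{k^2}$, whp every $k$-set still has at least two empty cells, and the two processes agree. Fix a set $Y$ of $k+1$ points. There are at most $k(k+1)N$ intersecting pairs of cells belonging to different $k$-subsets of $Y$. Both cells of such a pair are empty with probability $N^{-6/5}$. So whp no two of these empty cells intersect, at this time or later.

A maximum class misses exactly $2^{k+1}-\Phi_d(k+1)=k+2$ labelings of $Y$ (Floyd and Warmuth, 1995, Theorem 9). Each of the $k+1$ subsets has an empty cell, which accounts for two missing labelings. Hence two of these cells must intersect. ■

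## 4. Holes and their weights

Sections 4 to 7 prove Theorem 2. We may assume $a<1$. Fix $\eta\in(0,a)$. By Theorem 1, it suffices to find a time at which whp at most $2N^{1+\eta}$ concepts are available.

**Definition.** Choose $\zeta\in(0,\eta/10)$ sufficiently small in terms of $a$ and $\gamma$, and let $\nu=\zeta/100$. Two concepts are *near* if they differ on at most $\rho m$ points. Two $k$-sets are *near* if $|T-T'|\le\rho k$. Otherwise they are *far*. We choose $\rho\in(0,\nu)$ so small that at most $N^\nu$ concepts, or $k$-sets, are near a given one. Let $\beta=\rho/100$. Implied constants may depend on all fixed parameters.

**Definition.** Let $\pi=40m/N$, and start the clock at time $-\ln(1/\pi)$. A *hole* is a cell that is empty at time 0. In the free process each cell is a hole with probability $\pi$. Let $j_T=j_T(s)$ be the number of empty cells of $T$ at time $s$. A hole of $T$ is *open* while it is empty and $j_T\ge2$. An open hole $I$ is filled at rate
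$$1+\delta_s(I):=N|A_s\cap I|/|A_s| .$$
We call $\delta_s(I)$ its *bias*.

Cells $I,I'$ of different $k$-sets *collide* if $|I\cap I'|>N^{-\zeta}|I|$. A $k$-set is *bad* if one of its holes collides with another hole, and *good* otherwise. A hole is good or bad according to its $k$-set. A concept is *spoiled* once it is near a member of the class.

**Definition.** The expected course of the procedure is described by $\lambda(t)=N\pi e^{-t}$ and
$$D(t)=M(N-1)(\pi e^{-t})^2(1-\pi e^{-t})^{N-2},$$
$$L(t)=\int_0^tD(u)\,du,\qquad q_t=e^{-L(t)},\qquad \alpha_t=q_t2^m/N .$$
Here $D$ will be the rate at which a concept becomes unavailable, and $\alpha_t$ the number of available concepts in an open hole. Define $t_*$ by $\alpha_{t_*}=N^\eta$.

We have $D=(1+o(1))(M/N)\lambda^2e^{-\lambda}$, and both $L(t_*)$ and $\ln(M/N)$ are $\Theta(k)$. Integration gives
$$\lambda(t_*)=\ln(M/N)+O(1),\qquad 3<t_*=O(1),\qquad L(t_*)\le m .$$
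On $[0,t_*]$ we have $D=O(k^2)$ and $(\ln D)'=\Theta(k)$. Fix $b>0$ so small that
$$M\pi e^{-\lambda(t_*+b)}\le N^{\beta/40},\qquad \lambda(t_*+b)\ge\tfrac{2a}3\ln N. \tag{1}$$

**Definition.** Let $0\le s\le t\le t_*$, and put $\theta=1-e^{s-t}$. We call $t$ the *horizon*. For a $k$-set with $j=j_T(s)\ge2$, let
$$y_T=(1-\theta)^2\theta^{j-2},\qquad x_T=(j-1)y_T,\qquad g_j=\theta^{j-1}-\tfrac{j-1}j\theta^j .$$
For $j=1$ let $y_T=x_T=0$ and $g_1=1$. For distinct holes $I,I'$ of $T$, let $x(I)=x_T$, $g(I)=g_j$ and $y(I,I')=y_T$, except that each of these is zero once a hole named in it is filled. Finally let
$$w_T=(1-e^{s-t_*-b})^{j}.$$

In the *ideal model*, open holes are filled one at a time, each at rate 1. There $y(I,I')$ is the conditional probability that exactly $I$ and $I'$ are empty at time $t$. Summing gives the probabilities $x(I)$ and $j_Tx_T/2$. Also, $g(I)$ is the conditional probability that $I$ is forbidden at time $t$. So all four quantities lie in $[0,1]$ and are martingales in the ideal model. For open $I$, the value $g(I)$ is at most $1/2$, and is the integral of $x(I)$ over the horizons in $[s,t]$.

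The base of $w_T$ exceeds $\theta$ by at least a positive constant. Hence *these four quantities, and their changes when a hole of $T$ is filled, are $O(w_T)$.*

**Definition.** With sums restricted to good holes and good sets, let
$$R_s^t(c)=\sum_{I\ni c}x(I),\qquad \tilde R_s^t(c)=\sum_{T:\ c\text{ is in a hole of }T}\tfrac12j_Tx_T,$$
$$V_s(c,c')=\sum_{T:\ c\text{ and }c'\text{ are in holes of }T}w_T .$$

### 4.1. Two concentration tools

The first lemma is a form of the disjointness argument of Erdős and Tetali (1990); see also Janson and Ruciński (2002).

LEMMA 1 *Let $S$ be a finite sum of nonnegative terms, with a symmetric and reflexive relation of conflict. Suppose that the terms conflicting with any one term sum to at most $\Delta$. Let $S_\ell$ be the sum of the products of all ordered $\ell$-tuples without conflicts. Then $S\le S_\ell^{1/\ell}+\ell\Delta$.*

**Proof:** Choosing the terms one at a time gives $S_\ell\ge\max(S-\ell\Delta,0)^\ell$. ■

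Suppose that for every fixed $\ell$ we have $ES_\ell=O(\mu^\ell)$. Taking $\ell$ large in Markov's inequality gives $S\le N^\iota\mu+O(\Delta)$, except with probability $N^{-C}$, for any fixed $\iota,C>0$. If $S_\ell$ is dominated by a nonnegative supermartingale starting at $O(\mu^\ell)$, then the bound holds at all times simultaneously. We call this *Lemma 1 with mean $\mu$ and conflict $\Delta$*.

LEMMA 2 *(Freedman, 1975; in continuous time, van de Geer, 1995) Let a martingale have jumps of size at most $J$ and predictable quadratic variation at most $v$. The probability that it ever moves more than $z$ from its start is at most $2\exp(-z^2/(2v+2Jz))$.*

The *drift* of a process is its expected rate of change. Its *activity* is the time integral of the sum, over possible draws, of rate times absolute jump. We apply Lemma 2 to a process minus its integrated drift, with $v$ equal to $J$ times the activity.

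We take union bounds over $N^{O(1)}$ events without comment. This covers all concepts and subcubes. It also covers all horizons, because our quantities are $N^{O(1)}$-Lipschitz in $t$, so that $t$ can be rounded up to a fine grid.

### 4.2. The state at time 0

LEMMA 3 *Whp the following hold at time 0.*

*(a) Every $k$-set has $20m\le j_T\le80m$ and $w_T\le N^{-a/3}$. Every cell contains at most $k^2$ members of the class.*

*(b) For all $c$, we have $V_0(c,c)\le N^{\beta/20}$, and $V_0(c,c')\le N^{-\rho/2}$ if $c'$ is far from $c$. The weights $w_T$ of the bad sets with a hole containing $c$ sum to at most $N^{-\zeta}$.*

*(c) For all unspoiled $c$ and all $t\le t_*$, we have $R_0^t(c)=D(t)+O(N^{-\rho/5})$.*

*Moreover, fix $\ell$, let $1\le t\le t_*$, and let $I_i\ne I_i'$ be cells of pairwise far sets $T_1,\dots,T_\ell$. Take $y=0$ for cells that are not holes. Then in the free process at time 0,*
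$$E\prod_iy(I_i,I_i')\le(1+o(1))\Big(\frac{D(t)}{M(N-1)}\Big)^\ell. \tag{2}$$

**Proof:** See the appendix. ■

From now on we work on the event that (a)–(c) hold.

## 5. Following the procedure

In this section we follow the procedure for as long as the biases stay small.

**Definition.** Let
$$Z_s^t(c)=\mathbf 1[c\text{ is unspoiled at time }s]\prod_{\text{good }I\ni c}(1-g(I)),$$
and let $Z_s^t(J)=\sum_{c\in J}Z_s^t(c)$. Then $Z_t^t$ is the indicator of the set $B_t$ of unspoiled concepts that lie in no forbidden good hole. By Lemma 3, for unspoiled $c$,
$$Z_0^t(c)=(1+O(N^{-\rho/5}))q_t. \tag{3}$$

Let $\tau$ be the infimum of the times $s\ge0$ at which one of the following conditions fails, or $t_*$ if that is earlier.

- **(C1)** $|A_s|\ge N\alpha_s/2$. Every open hole has $\delta_s(I)\le N^{-\beta}$, and every open good hole has $|\delta_s(I)|\le N^{-\beta}$.
- **(C2)** $Z_s^t(J)\le N^\beta(q_t|J|+N^\nu)$ for all subcubes $J$ and all $t\in[s,t_*]$.
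- **(C3)** $V_s(c,c)\le N^{\beta/10}$ for all $c$, and $V_s(c,c')\le k^{1/10}$ for all far pairs.
- **(C4)** Every cell contains at most $N^{2\beta}$ members of the class.

We will show that whp these conditions hold with room to spare at all times $s\le\tau$. By right-continuity this forces $\tau=t_*$.

Under (C4), each cell contains at most $N^{3\nu}$ spoiled concepts. Indeed, the members that spoil them lie in at most $N^\nu$ cells of the same $k$-set, and each member spoils at most $N^\nu$ concepts. An available concept is either spoiled or in $B_s$. Hence (C1) and (C2) give the following *rate bounds* before $\tau$:

- Draws fall in a given cell at rate at most $3N^\beta$.
- Draws fall in $I\cap I'$ at rate at most $N^{-\rho/2}$, for cells with $|I\cap I'|\le N^{-\rho}|I|$.
- Draws fall near a given concept at rate at most $N^{-\rho/2}$.

### 5.1. Test products

**Definition.** A *test product* $\Pi$ has a bounded number of concepts, each with a horizon. It is the product of the indicators that these concepts are unspoiled, and of at most one factor for each $k$-set $T$. There are two kinds of factor.

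- An *ordinary factor* is $1-g(I)$, or $1+j_Tx_T/2$, or $1+zx(I)$ with $-1/2\le z\le\sqrt k$. Here $T$ is good, its hole $I$ contains one of the concepts, and the horizon is that of the concept. The indicator and ordinary factors of a concept are frozen at its horizon.
- A *mark* is $w_T$, or is $y(I,I')$ for a good set, frozen at least $k^{-3}$ before its horizon. There are boundedly many marks, and marked bad sets are pairwise far.

While $\Pi>0$, let $r(J)$ be the relative change in the factor of $T$ when its open hole $J$ is filled.

LEMMA 4 *Before $\tau$, the drift of a test product is at most*
$$\Pi\Big(\sum_Jr(J)\delta_s(J)+O(N^{-\rho/3})\Big),$$
*with equality if there are no marks. Consequently $\Pi\exp(-N^{-\beta/2}s)$, stopped at $\tau$, is a supermartingale.*

**Proof:** A nonzero ordinary factor is at least $1/2$, so its holes have $|r|=O(\sqrt k\,w_T)$. Holes of marks have $|r|=O(k^3)$. By (C3),
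$$\sum_J|r(J)|\le N^{\beta/10+o(1)}. \tag{4}$$

Let $c'$ be far from all unfrozen concepts of the product. By (C3),
$$\prod_{J\ni c'}(1+|r(J)|)\le k^{O(1)}e^{O(k^{0.6})}=N^{o(1)}. \tag{5}$$
Drawing $c'$ therefore changes $\Pi$ by the relative amount $\sum_{J\ni c'}r(J)$, up to an error of $N^{o(1)}\sum|r(J)r(J')|$, summed over distinct holes $J,J'$ containing $c'$. For each contributing pair, either one hole is good or their sets are far. So the second rate bound applies. By (4), these errors contribute $O(N^{-\rho/3})\Pi$ to the drift. By the third rate bound, the same is true of the errors from near draws.

In the linear terms, $J$ is filled at rate $1+\delta_s(J)$. The rate-1 part cancels the continuous change in the factors, since they are martingales in the ideal model. The only exception is a mark $w_T$ with $j_T=1$, which decreases. This proves the first claim. The second follows from (C1) and (4), since $r\ge0$ on bad holes. ■

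LEMMA 5 *Take boundedly many pairwise far concepts $c_i$ with horizons $t_i$, and marks as above. Up to time $\tau$, the product of the $Z^{t_i}_{\min(s,t_i)}(c_i)$ and the marks is dominated by a supermartingale. Its initial value is at most $(1+o(1))\prod_iq_{t_i}$ times the initial values of the marks.*

**Proof:** Delete the ordinary factors of every set that is marked, or in whose holes two of the $c_i$ lie. This can only increase the product, and leaves a test product. By Lemma 3(a,b), it changes the initial value by a factor $1+o(1)$. Apply (3) and Lemma 4. ■

### 5.2. Crude bounds

LEMMA 6 *Whp the following hold for all $s\le\tau$ and $t\in[s,t_*]$.*

*(a) Conditions (C2)–(C4) hold with their right-hand sides halved.*

*(b) Every unspoiled $c$ has $R_s^t(c)\le2D(t)+O(k)$ and $\tilde R_s^t(c)=O(k^3)$. If $D(t)\le1$, then $R_s^t(c)=O(k/\ln k)$. If $D(t)\ge k^{3/2}$, then $R_s^t(c)=(1+o(1))D(t)$.*

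*(c) If $I$ is a good hole or $I=\Omega$, then at most $N^{-\zeta/2}q_s|I|$ members of $B_s\cap I$ lie in forbidden bad holes.*

**Proof:** Lemma 5 supplies the supermartingales for each use of Lemma 1.

(a) For (C2), let near concepts conflict. The mean is $q_t|J|$ and the conflict is $N^\nu$. For (C3), let each set conflict only with itself. The mean is $V_0(c,c')$ and the conflict is 1. Condition (C4) follows from Lemma 3(a), the first rate bound and the Poisson tail bound.

(b) Apply Lemma 4 and the maximal inequality to the test product with concept $c$ and factors $1+zx(I)$. For $x\in[0,1]$ we have $(1+z)^x\le1+zx\le e^{zx}$. So whp every unspoiled $c$ satisfies
$$R_s^t(c)\ln(1+z)\le zD(t)+O(k).$$
Take $z=1$, $z=\sqrt k$ and $z=\pm k^{-1/10}$. For $\tilde R$, use the factors $1+j_Tx_T/2$ and the bound $\tilde R_0^t\le40mR_0^t$.

(c) First fix $c$, and sum $w_T$ over the bad sets with a hole containing $c$. Let near sets conflict. Lemma 1 with mean $N^{-\zeta}$ and conflict $N^\nu$ bounds this sum by $O(N^\nu)$.

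Now sum $Z_s^t(c)w_T$ over all such pairs $(c,T)$ with $c\in I$. Two terms conflict if their concepts are near or their sets are near. The mean is $N^{-\zeta}q_t|I|$. Every bad hole $J$ has $|I\cap J|\le N^{-\zeta}|I|$. So by (C2) the conflict is at most
$$O(N^{2\nu})+80mN^{\nu+\beta}(N^{-\zeta}q_t|I|+N^\nu)\le N^{-2\zeta/3}q_t|I|.$$
Apply Lemma 1 and take $t=s$. A set with a forbidden hole has $w_T\ge1-e^{-b}$, and the claim follows. ■

### 5.3. An equation for the bias

**Definition.** For an open good hole $I$ of $T$, with $j=j_T(s)$, let
$$h_s^t(I)=\frac{(g_{j-1}-g_j)\sum_{I'\ne I}\delta_s(I')-g_j\delta_s(I)}{1-g_j},$$
where $I'$ ranges over the open holes of $T$. For all other holes let $h_s^t(I)=0$. Let
$$\omega_s^t(I)=\int_0^sh_u^t(I)\,du,\qquad H_s^t(c)=\sum_{I\ni c}\omega_s^t(I).$$
Write $\omega_t=\omega_t^t$ and $H_t=H_t^t$. Thus $H_t(c)$ is the extra risk of exclusion that past biases have imposed on $c$. Let $\bar H_t$ be $H_t$ minus its mean on $B_t$, and let
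$$\hat H_t(I)=\alpha_t^{-1}\sum_{c\in B_t\cap I}\bar H_t(c).$$

We have $g_{j-1}-g_j=y_T+\theta^{j-1}/(j-1)-\theta^j/j$ and $1-\theta=\Omega(1)$. Let $\delta_s^*(T)$ be the largest $|\delta_s|$ of an open hole of $T$. It follows that
$$h_s^t(I)=y_T\sum_{I'\ne I}\delta_s(I')+O(\theta x_T\delta_s^*(T))=O(x_T\delta_s^*(T)). \tag{6}$$
By (C1) and (C3), both $|H|$ and $|\omega|$ are at most $N^{-0.8\beta}$ up to time $\tau$. Put $\xi=N^{-1.6\beta}$.

LEMMA 7 *Whp the following hold for all $t\le\tau$. Both $|A_t|$ and $|B_t|$ are $(1+o(1))N\alpha_t$. Every hole that is not forbidden has $|B_t\cap I|=(1+o(1))\alpha_t$. Every open good hole satisfies*
$$\delta_t(I)=\omega_t(I)-\hat H_t(I)+O(\xi), \tag{7}$$
*and every open bad hole satisfies (7) with $\le$ in place of equality.*

**Proof:** Let $I$ be a hole or $\Omega$, with $\omega(\Omega)=0$. Let $Z'$ be $Z$ with the factor of $I$ omitted, if there is one. Consider
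$$F_s=\sum_{c\in I}Z'(c)\exp\big(H_s^t(c)-\omega_s^t(I)\big),$$
stopped at $\tau$ or when $I$ becomes forbidden. Until then $Z'\le2Z$, so $F_s=O(N^\beta q_t|I|)$ by (C2).

The exponential cancels the term $\sum r\delta$ of Lemma 4. Hence the drift of $F$ is $O(N^{\beta-\rho/3}q_t|I|)$. By (4) and (5), its activity is at most $N^{2\beta}q_t|I|$.

A draw $c'$ changes the terms near $c'$ by $O(N^\nu)$ in total. By (5), it changes the other terms by at most
$$N^{o(1)}\,V_s(c',c')\cdot80m\cdot\max_JZ_s^t(I\cap J),$$
where $J$ ranges over the good holes other than $I$. Each such $J$ has $|I\cap J|\le N^{-\zeta}|I|$. By (C2) and (C3), every jump is therefore at most $N^{2\beta-\zeta}q_t|I|$.

Lemma 2, equation (3) and the bound on spoiled concepts now give
$$\sum_{c\in B_t\cap I}\exp(H_t(c)-\omega_t(I))=(1+O(N^{-\rho/5}))q_t|I|.$$
Expanding the exponential yields
$$\frac{|B_t\cap I|}{q_t|I|}=1+\omega_t(I)-\frac1{q_t|I|}\sum_{c\in B_t\cap I}H_t(c)+O(\xi).$$
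Divide this identity for a hole by the identity for $\Omega$. This proves (7) with $B_t$ in place of $A_t$ in the definition of the bias.

The set $A_t-B_t$ consists of spoiled concepts, and has at most $N^{3\nu}$ in each cell. The set $B_t-A_t$ is bounded in $\Omega$ and in good holes by Lemma 6(c). These corrections have relative size $O(\xi)$. In a bad hole, removing concepts only lowers the count. ■

Let $\mathcal G$ be the event that the conclusions of Lemmas 3(a–c), 6 and 7 hold.

## 6. The feedback operator

*Example: two open holes.* Suppose that $I$ and $I'$ are the only empty cells of $T$. If $I'$ holds too many available concepts, then it tends to be filled first, and the concepts in $I$ run an extra risk. This risk biases the other holes that meet $I$, and these pass the error on to their own partners. □

In this section we show that such chains spread an error almost evenly over all concepts. An even error causes no bias.

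**Definition.** Let $t_1=t_*-k^{-0.9}$, and let $t_1\le s<t\le\tau$. An *arc* is an ordered pair $e=(I,I')$ of distinct holes of a good set, both open at time $s$. Its weight is $y_e=y(I,I')$, taken at time $s$ with horizon $t$. We call $I$ its *$t$-side* and $I'$ its *$s$-side*. For a function $f$ on $B_s$ and for $c\in B_t$, let
$$(W_s^tf)(c)=\sum_{e=(I,I'):\ c\in I}\ \frac{y_e}{\alpha_s}\sum_{c'\in B_s\cap I'}f(c').$$
Norms on $B_u$ refer to the measure that gives each concept mass $1/(N\alpha_u)$. The pair $(s,t)$ is *regular* if $t-s\ge k^{-3}$ and $D(t)\ge k^{3/2}$.

LEMMA 8 *Fix $\kappa>0$. Uniformly over regular pairs $(s,t)$, the following event has probability $o(1)$: $\mathcal G$ holds, $t\le\tau$, and $\|W_s^tf\|_2>\kappa D(t)\|f\|_2$ for some $f$ of mean zero.*

**Proof:** Write $D=D(t)$. All statements and expectations below are restricted to the event that $\mathcal G$ holds and $t\le\tau$.

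Give the arc $e$ mass $y_e/(ND)$. By Lemma 6(b), every concept unspoiled at time $s$ has $R_s^t=(1+o(1))D$. At least half of each hole is unspoiled, so summing over concepts gives
$$\sum_ey_e/D=O(N). \tag{8}$$

For $u\in\{s,t\}$, let $(\Gamma_uf)(e)$ be $\alpha_u^{-1}$ times the sum of $f$ over the members of $B_u$ in the $u$-side of $e$. Then $P:=W_s^t/D=\Gamma_t^*\Gamma_s$. By Lemmas 6(b) and 7, the row sums of $\Gamma_u$ and $\Gamma_u^*$ are at most $1+o(1)$. So are their $L^2$ norms. Also $P\mathbf1=1+o(1)$ pointwise. Let $G_u=\Gamma_u\Gamma_u^*$.

A *path* of length $n$ is a sequence $e_0,c_1,e_1,\dots,c_n,e_n$, together with times $u_1,\dots,u_n$ that alternate between $s$ and $t$. The concept $c_i$ must belong to $B_{u_i}$ and lie in the $u_i$-sides of both $e_{i-1}$ and $e_i$. The *weight* of the path is
$$\prod_{i=1}^n\alpha_{u_i}^{-1}\prod_{i=1}^{n-1}\frac{y_{e_i}}D .$$
The $(e_0,e_n)$ entry of $G_{u_1}\cdots G_{u_n}$ is $y_{e_n}/D$ times the total weight of the paths with these ends. A path is *clean* if its concepts are pairwise far and the $k$-sets of its arcs are pairwise far.

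*Step 1: counting clean paths.* Let $\varphi_n=\max(N^{-(n+1)\zeta/3},N^{\beta-1})$ for $n\ge1$, and let $\varphi_0=1$. We claim that for each fixed $n\ge1$, except with probability $o(1)$, all pairs of ends satisfy:

1. The clean paths through a given concept, or a given interior $k$-set, weigh $O(N^{-\zeta/3}\varphi_n)$.
2. All clean paths together weigh at most $\varphi_n$.

We use induction on $n$. For claim 1, cut the path at the given object. The arcs of one set have total weight at most 2, so a set in position $i$ contributes $O(\varphi_i\varphi_{n-i})$. Since $R_s^t\le2D$, a concept in position $i$ contributes $O(N^{-\eta}\varphi_{i-1}\varphi_{n-i})$. Both are $O(N^{-\zeta/3}\varphi_n)$.

For $n=1$, claim 2 follows from (C2), which bounds the weight by $2N^{\beta-\zeta}$. For $n\ge2$, fix the two end cells. Let two paths conflict if they contain near concepts or near interior sets. There are $2^{mn}/N^2$ choices of concepts and at most $M^{n-1}$ choices of interior sets, and these choices determine the interior arcs. By Lemma 5 and (2), we may use Lemma 1 with mean
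$$\frac{2^{mn}}{N^2}\prod_{i=1}^n\frac{q_{u_i}}{\alpha_{u_i}}\cdot\frac1{(N-1)^{n-1}}=\frac{1+o(1)}N. \tag{9}$$
By claim 1, the conflict is $O(N^{\nu-\zeta/3}\varphi_n)=o(\varphi_n)$. This proves claim 2.

*Step 2: removing unclean paths.* Fix an odd $n\ge3/\zeta$, so that $\varphi_n=N^{\beta-1}$. Let $G=G_sG_t\cdots G_s$, with $n$ factors, and let $Q$ be the part of $G$ that comes from clean paths. Both are self-adjoint.

Consider one step from a given arc. The steps that stay in the same $k$-set contribute $O(1/D)$ to the row sum, because $x_T\le1$. The steps to a specified different set contribute $O(mN^{\beta-\zeta})$, by (C2). The steps through a specified concept contribute $O(N^{-\eta})$. Only $O(N^\nu)$ sets and concepts are near those already visited. Hence the nonnegative self-adjoint operator $G-Q$ has row sums $o(1)$, and so has norm $o(1)$.

*Step 3: the trace of $Q^2$.* This trace is a sum over pairs of clean paths with common ends $e,e'$. Each pair contributes $y_ey_{e'}/D^2$ times the two path weights. By (8), the sum of these terms over the ends and the first path, with the weight of the second path left out, is $O(N)$.

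Consider the pairs in which a concept or interior set of the second path is near one of the first. By claim 1, they contribute $O(N\cdot N^{\nu-\zeta/3}\varphi_n)=o(1)$. Call the remaining pairs *cycles*, and let two cycles conflict if they contain near concepts or near sets. The cycles through a given concept or interior set contribute $O(N^{\beta-\zeta/3})$, by the same estimate. Those with a given end set contribute $O(\varphi_n)$. Thus the conflict is $o(1)$.

There are $MN(N-1)$ possible arcs for each end. So by (2), each end contributes a factor $N$ to the mean, while by (9) each path contributes $(1+o(1))/N$. Lemma 5 and (2) therefore give $ES_\ell\le1+o(1)$ for every fixed $\ell$. By Lemma 1 and Markov's inequality,
$$\Pr(\operatorname{tr}Q^2>1+2\epsilon)\le(1+\epsilon)^{-\ell}+o(1)$$
for every fixed $\epsilon>0$ and $\ell$. Hence $\operatorname{tr}Q^2\le1+o(1)$, except with probability $o(1)$.

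*Step 4: the singular values.* Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $P$. Since $(PP^*)^{(n+1)/2}=\Gamma_t^*G\Gamma_t$, Steps 2 and 3 give
$$\sigma_1^{2n+2}+\sigma_2^{2n+2}\le1+o(1).$$
Because $P\mathbf1=1+o(1)$, we get $\sigma_1=1+o(1)$ and $\sigma_2=o(1)$. A unit vector $f$ orthogonal to $\mathbf1$ satisfies
$$\|Pf\|_2^2\le\sigma_1^2+\sigma_2^2-\|P\mathbf1\|_2^2/\|\mathbf1\|_2^2=o(1).\qquad■$$

## 7. The collapse

In this section we solve equation (7) and show that (C1) does not fail.

**Proof of Theorem 2:** We work on $\mathcal G$, at times up to $\tau$. Let $\delta^*(t)$ be the largest $|\delta_t|$ of an open good hole. We write $\xi_1$ for any quantity bounded by $\xi N^{o(1)}$.

*Times up to $t_1$.* Here $D(t)\le1$, because $(\ln D)'=\Theta(k)$. By (6) and Lemma 6(b), both $|\omega_t|$ and $\max_{B_t}|H_t|$ are $O(k/\ln k)\int_0^t\delta^*$. Equation (7) and Gronwall's inequality give $\delta^*(t)\le\xi_1$ and $\max_{B_t}|H_t|\le\xi_1$. Since $R=O(k^2)$ for every horizon, these times also contribute only $\xi_1$ to later values of $H_t$ and $\omega_t$.

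*Times after $t_1$.* Fix $p\ge3$ so large that $(2e)^{m/p}\le N^{\beta/4}$. Let $Y(t)=\|H_t\|_p$ on $B_t$. Let $H_u^*(T)$ be the largest $|\hat H_u(I)|$ over the holes of $T$.

By (6), $|\omega_s(I)|\le\xi_1+O(\int_{t_1}^s\delta_u^*(T)\,du)$. Apply Gronwall's inequality to (7) within the single set $T$. For each open good hole this gives
$$\delta_s(I)=-\hat H_s(I)+O\Big(\xi_1+\int_{t_1}^sH_u^*(T)\,du\Big).$$
Substitute this in (6), and use $\theta\le k^{-0.9}$. For $c\in B_t$ we obtain
$$H_t(c)=-\int_{t_1}^t(W_s^t\bar H_s)(c)\,ds+O\Big(\xi_1+\int_{t_1}^t\Big[k^{-0.9}\Psi_{s,s}(c)+\int_{t_1}^s\Psi_{s,u}(c)\,du\Big]ds\Big). \tag{10}$$
Here $\Psi_{s,u}(c)=\sum x(I)H_u^*(T)$. The sum is over the good holes $I\ni c$, with $T$ the set of $I$, and $x$ is taken at time $s$ with horizon $t$.

To bound $\Psi_{s,u}$, first discard from each $\hat H_u(I)$ the concepts spoiled by time $s$. There are at most $N^{3\nu}$ of them, so $\Psi_{s,u}$ changes by at most $\xi_1$. Now use Jensen's inequality, once over the holes containing $c$ and once inside each $\hat H_u(I)$. Each hole has measure at most $2/N$ in $B_t$ and in $B_u$. So the $p$-th power of the norm of what remains is at most
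$$O(k^{2p-2})\sum_{\text{good }T}\frac{j_Tx_T}{N\alpha_u}\sum_{c'}|\bar H_u(c')|^p .$$
Here $c'$ ranges over the remaining members of $B_u$ in the holes of $T$. Exchange the sums and use $\tilde R_s^t(c')=O(k^3)$. This gives
$$\|\Psi_{s,u}\|_p\le\xi_1+O(k^{2+1/p})Y(u).$$

Let $K(s,t)$ be the $L^p$ norm of the operator that subtracts the mean on $B_s$ and then applies $W_s^t$. Since $2+1/p-0.9<3/2$, equation (10) yields
$$Y(t)\le\xi_1+\int_{t_1}^t\big(K(s,t)+O(k^{3/2})\big)Y(s)\,ds. \tag{11}$$

By Lemmas 6(b) and 7, this operator has norm $O(D(t)+k)$ on $L^1$ and on $L^\infty$. So always $K=O(D(t)+k)$. By the Riesz–Thorin theorem, an operator with norms $K_2$ on $L^2$ and $K_\infty$ on $L^\infty$ has norm $O(K_2^{2/p}K_\infty^{1-2/p})$ on $L^p$. Set $K=0$ if $\mathcal G$ fails or $t>\tau$. Lemma 8 then gives
$$EK(s,t)^2=o(D(t)^2)$$
uniformly over regular pairs.

It remains to show that this average bound suffices. Let $\Lambda(t)=L(t)/p+k^{3/2}(t-t_1)$, and let
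$$U(t)=\int_{t_1}^t\big(K(s,t)+k^{3/2}\big)^2e^{-2(\Lambda(t)-\Lambda(s))}\,ds .$$
The function $D$ changes by a bounded factor over time $1/k$, and for $t-s>1/k$ the exponential is at most $e^{-\sqrt k}$. Hence the exponential alone has integral $O(1/(D(t)+k^{3/2}))$. The range $t-s<k^{-3}$ contributes $O(k)$ to $U(t)$. It follows that $EU(t)\le o(D(t))+O(k^{3/2})$. By Markov's inequality, whp $\int_{t_1}^{t_*}U=o(k)$.

Put $\tilde Y=Ye^{-\Lambda}$. By (11) and the Cauchy–Schwarz inequality,
$$\tilde Y(t)^2\le2\xi_1^2+O(U(t))\int_{t_1}^t\tilde Y(s)^2\,ds .$$
Since $U\le k^{O(1)}$, Gronwall's inequality gives $\tilde Y\le\xi N^{o(1)}$. Therefore $Y(t)\le\xi N^{o(1)}e^{m/p}$. Every concept has mass at least $2^{-m}$, so
$$\max_{B_t}|H_t|\le\xi N^{o(1)}(2e)^{m/p}\le N^{-1.3\beta}.$$

*Conclusion.* The last bound now holds for all $t\le\tau$. By (6) and (7), $\delta^*(t)=O(N^{-1.3\beta}+\int_0^t\delta^*)$, and so $\delta^*(t)=O(N^{-1.3\beta})$. Lemma 7 gives the same upper bound for the biases of bad holes, and gives $|A_t|=(1+o(1))N\alpha_t$. Thus (C1) holds with room to spare. So do (C2)–(C4), by Lemma 6(a).

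Hence whp $\tau=t_*$, and
$$N-1\le|C_{m,d}|\le|A_{t_*}|\le2N^{1+\eta}.$$
Since $\eta$ can be taken arbitrarily small, the theorem follows. ■

## 8. Conclusions and related work

For $m/d$ tending to any finite limit other than $\gamma^*$, we have determined the exponent of the size of a randomly-generated maximal class. By Theorem 1, it equals the exponent of the *smallest* maximal class, on both sides of the threshold.

Floyd and Warmuth (1995, Theorem 4) compress any finite class $C$ to $\log_2|C|$ examples. So under the hypotheses of Theorem 2, whp $C_{m,d}$ has a sample compression scheme of size $d+o(d)$. These classes are exponentially far from maximum, but for that very reason they compress almost as well as their dimension suggests.

### 8.1. Other random greedy algorithms

The procedure is the random greedy independent set algorithm for the hypergraph on $\Omega$ whose edges are the minimal classes that shatter a $k$-set. Bennett and Bohman (2016) give lower bounds for that algorithm, and Schillewaert and Verstraëte (2026) find small maximal independent sets by a related random process. Both results assume edges of bounded size. Here an edge has $N$ vertices, a fixed power of the total number, and those results do not apply.

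Following a process until a list of estimates first fails is the standard plan of the differential equation method (Wormald, 1999). Step 3 of Lemma 8 uses the trace method for random matrices (Füredi and Komlós, 1981). The closest use of operator bounds that we know is by Keevash (2026), who combines $L^2$ estimates with interpolation to analyze random greedy hypergraph matching.

### 8.2. Open questions

Theorem 2 does not cover the window $M=N^{1+o(1)}$, or domains much larger than $d$. In particular, the size for fixed $d$ and growing $m$ remains open, although Theorem 4 applies there.

Above the threshold, the procedure collects $(1+o(1))N\ln N$ concepts by time 0, before rejecting any. We conjecture that this is also the asymptotic size of the final class. Our upper bound is within a factor $N^{o(1)}$ of it.

## Appendix

We work in the free process, where the numbers of draws of different concepts are independent Poisson variables. By Harris's inequality (1960), an increasing and a decreasing function of these variables are negatively correlated.

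LEMMA 9 *Let $1\le t=O(1)$ and $\theta=1-e^{-t}$. Let $T_1,\dots,T_\ell$ be boundedly many pairwise far sets. Let $\mathcal J$ be a bounded family of cells, of which $f_i$ belong to $T_i$, and let $\mathcal E$ be the event that they are all holes. Then*
$$E\Big[\mathbf1_{\mathcal E}\prod_i\theta^{j_{T_i}(0)-f_i}\Big]\le(1+o(1))\Pr(\mathcal E)\prod_i(1-\pi e^{-t})^{N-f_i}.$$

**Proof:** For $s\le0$, let $j(s)$ count the empty cells of the $T_i$ outside $\mathcal J$. Let $\phi(s)=E(1-e^{s-t})^{j(s)}$. By Harris's inequality, the left side is at most $\Pr(\mathcal E)\phi(0)$. At the starting time, $\phi$ equals the product on the right.

In $\phi'$, the linear effects of filling cells cancel the change in the base. What remains is $O(e^{2s})$, in relative terms, for each pair of cells filled by one draw. A given pair is filled together at rate at most $N^{-\rho}$. Using Harris's inequality again,
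$$\phi'(s)\le O(N^{-\rho}e^{2s})\,E[j(s)^2]\,\phi(s)=O(k^2N^{-\rho})\phi(s).$$
The time interval has length $O(k)$, and the lemma follows. ■

**Proof of Lemma 3:** A union of cells of total size $v2^m/N$ is empty at time 0 with probability $\pi^v$. So boundedly many groups of cells, with overlaps of relative size at most $N^{-\rho}$ between groups, are independent up to a factor $1+o(1)$. Together with Lemma 9, this proves (2). It also supplies the moments used below.

(a) Each $j_T$ is binomial with mean $40m$. By the Chernoff bound, all of them lie in $[20m,80m]$ except with probability $O(64^{-m})$. On this event the free process agrees with the procedure up to time 0. Also $w_T\le\exp(-\lambda(t_*+b)/2)\le N^{-a/3}$, by (1). The number of draws in a cell is Poisson with mean at most $k$, which gives the last claim.

(b) Let $V^\circ$ be $V_0$ with the bad sets included. Let near sets conflict, so that the conflict is $N^{\nu-a/3}$. By (1), the mean for $V^\circ(c,c)$ is $O(N^{\beta/40})$. Far concepts agree on at most a fraction $(1-\rho)^k\le N^{-\rho}$ of the $k$-sets. So the mean for a far pair is $O(N^{\beta/40}(N^{-\rho}+\pi))$. Lemma 1 gives the first two bounds, even for $V^\circ$.

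For the third bound, choose $\zeta\le a/20$ so small that two conditions hold. At most $N^{a/20}$ cells collide with a given cell, and at most $N^{a/20}$ sets $T'$ have $|T-T'|\le3\zeta k$ for a given $T$.

Let $I_c$ be the cell of $T$ containing $c$. Consider triples $(T,I,I')$, where $I$ is a cell of $T$, the cell $I'$ collides with $I$, and either $I=I_c$ or $I'\cap I_c=\emptyset$. Give the triple weight $w_T$ if $I_c$, $I$ and $I'$ are holes, and zero otherwise. Every bad set in which $I_c$ is a hole appears in such a triple, because an $I'$ that meets $I_c$ also collides with $I_c$.

The three cells are holes with probability at most $\pi^{3/2}$ in the first case, and at most $\pi^{5/2}$ in the second. Let triples conflict when their sets $T$ differ in at most $3\zeta k$ points. Cells from nonconflicting triples then have overlaps of relative size at most $N^{-\zeta}$. The mean is at most $N^{\beta/40+a/20-1/2+o(1)}$, and the conflict is at most $80mN^{a/10-a/3}$. Lemma 1 gives the bound $N^{-\zeta}$.

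(c) Fix $c$ and $t$. Let $R^\circ$ be $R_0^t(c)$ with the bad holes included. Then $ER^\circ=D(t)$, and by (b) the two sums differ by $O(N^{-\zeta})$. Consider the martingale obtained by conditioning $R^\circ$ on the draws so far. Adding a draw $c'$ changes $R^\circ$ by $O(V^\circ(c,c'))$. The jump of the martingale is bounded by the conditional expectation of this quantity.

The bounds on $j_T$ and $V^\circ$ fail with probability $O(64^{-m})$. By Doob's inequality, whp their conditional probability of failure stays below $16^{-m}$ throughout. Stop the martingale if it does not. Since $M,N\le2^m$, failure then contributes negligibly to all jumps and rates.

Draws far from $c$ therefore cause jumps of size $O(N^{-\rho/2})$. The holes of $T$ receive draws at total rate $j_T\le80m$, and the interval has length $O(k)$. So the activity is $O(k^2N^{\beta/20})$.

Now subtract the jumps caused by draws near $c$. This leaves the process unchanged when $c$ is unspoiled. Such draws have rate at most $N^{1+\nu}/2^m\le N^{\nu-a}$, so the subtraction introduces a drift of only $O(N^{\nu+\beta-a})$. Lemma 2 gives $R^\circ=D(t)+O(N^{-\rho/5})$ for unspoiled $c$, with failure probability $\exp(-N^{\Omega(1)})$. A union bound completes the proof. ■
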